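\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\bk}{\mathbf k}
\newcommand{\bt}{\pmb\theta}
\newcommand{\bs}{\mathbf s}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}

\title{Detection rates of a common shock when testing multivariate Poisson mixtures for conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditionally independent mixture attributes all dependence in the data to differences between latent classes. We ask how much dependence within the classes can go unnoticed when the mixing distribution is unspecified. For $d$-dimensional Poisson mixtures whose coordinates share a common shock, we show that the shock is never absorbed exactly. Yet, for bounded means, the smallest within-class covariance that can always be detected from $n$ observations is only of order $(\log\log n/\log n)^{d-1}$. For $d=2$, a constant shock and means in $[a,b]^2$, we obtain the exact boundary $\frac14(b-a)^2\log\log n/\log n$. For a fixed mixing distribution, the rate depends on the shape of its support. The five bivariate configurations of Balabdaoui, Besdziek and Wang give four different rates, ranging from $n^{-1/2}$ to $(\log\log n/\log n)^4$. A single test, valid for every sample size, attains all these boundaries. The Hellinger bootstrap test of those authors has power tending to one above each boundary that is slower than polynomial.
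\end{abstract}

\section{Introduction}

\subsection{Scope and existing literature}

Multivariate counts are often modeled by supposing that the population consists of latent classes, and that the coordinates are independent inside each class. This assumption keeps the model small and underlies the identifiability theory of \cite{HZ} and \cite{AMR}. Balabdaoui, Besdziek and Wang \cite{BBW} combined it with the non-parametric mixtures of \cite{Lindsay}. For power series components they proved that the maximum likelihood estimator (MLE) has a nearly parametric Hellinger rate. For finite Poisson mixtures and a known compact parameter set, the exact parametric rate has since been obtained in \cite{ZV}.

The paper \cite{BBW} also proposes a bootstrap test of conditional independence. In simulations, the test has good power against two Poisson classes whose coordinates share a common shock. However, an unrestricted mixing distribution can itself produce a great deal of dependence. This leads to the question of the present work: \emph{how large must a common shock be before it can no longer be explained by additional classes?}

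Let us describe the setting. Fix $d\ge2$. For $\bk\in\mathbb N^d$, where $\mathbb N=\{0,1,\ldots\}$, write $|\bk|=\sum_jk_j$, $\bk!=\prod_jk_j!$ and $\bt^\bk=\prod_j\theta_j^{k_j}$. The null hypothesis is the class $\M$ of probability mass functions (pmfs)
\[
\pi_Q(\bk)=\int e^{-|\bt|}\frac{\bt^\bk}{\bk!}\,dQ(\bt),
\]
with $Q$ an arbitrary distribution on $[0,\infty)^d$. Under the alternative, the class is a random pair $(\bt,\Gamma)\in[0,\infty)^{d+1}$ and
\begin{equation}\label{model}
\mathbf X=(Y_1+Z,\ldots,Y_d+Z).
\end{equation}
Given the class, $Y_j\sim\mathrm{Poi}(\theta_j)$ and $Z\sim\mathrm{Poi}(\Gamma)$ are independent. Thus $\Gamma$ is the within-class covariance of any two coordinates. Finite mixtures of this type are studied in \cite{KM}. With $h^2(\pi,\pi')=\frac12\sum_\bk(\sqrt{\pi(\bk)}-\sqrt{\pi'(\bk)})^2$, put
\[
N(\pi):=\Big(\inf_{\pi'\in\M}h^2(\pi,\pi')\Big)^{-1}.
\]
Up to logarithmic factors, $N(\pi)$ is the number of i.i.d.\ observations from $\pi$ needed to reject $\M$; see Proposition \ref{test}. Our aim is to find how it grows as the shock becomes small.

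Several earlier lines of work are related to this problem. In quantum optics, $\M$ is the set of photon number distributions of classical light. Inequalities for the numbers $\bk!\,\pi(\bk)$, derived from non-negative polynomials, are used there to certify that $\pi\notin\M$; see \cite{Klyshko}, \cite{PMH} and \cite{ILF}. We use certificates of the same kind. What we have to determine is the degree they need and the sample size at which they become visible.

For Gaussian location mixtures, Wu and Yang \cite{WY} use Gauss--Hermite quadrature to imitate part of the noise by a bounded mixing distribution. We borrow this idea for the lower bound with $d=2$. Logarithmic rates for an unknown noise level also occur in deconvolution \cite{BM}. For bivariate Poisson mixtures, Ali \cite{Ali} recently found a sharp exponent on the scale $\log n/\log\log n$, through Chebyshev approximation, for testing whether a latent covariance vanishes. That hypothesis concerns the mixing distribution, whereas ours concerns the components. We know of no earlier detection rate for (\ref{model}) against $\M$, and of no power guarantee for the test of \cite{BBW}.

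\subsection{Organization of the paper}

Section \ref{worst} treats the least favorable mixing distributions. It gives the order of $\log N$ in every dimension and its exact constant for $d=2$. Section \ref{local} treats a fixed mixing distribution and exhibits four regimes. In Section \ref{testing} we construct a test, study the power of the bootstrap test and state the resulting detection boundaries. Two auxiliary proofs are given in the Appendix.

\section{Rate of detection in the worst case}\label{worst}

\subsection{Assumptions on the alternative}

We first check that the testing problem is well posed. This needs no assumption at all.

\begin{proposition}\label{ident}
Let $\pi$ be the pmf of (\ref{model}), for any distribution of $(\bt,\Gamma)$. Then $\pi\in\M$ if and only if $\Gamma=0$ almost surely.
\end{proposition}

\noindent The proof is in the Appendix. To obtain rates, we fix $0\le a<b<\infty$ and consider two assumptions.

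\medskip
\noindent\textbf{Assumption (A1).} Almost surely, $\bt\in[a,b]^d$ and $\Gamma\le1$.

\noindent\textbf{Assumption (A2).} $\Gamma$ equals a constant $\gamma$.
\medskip

\noindent Let $\mathcal A(\gamma)$ be the set of pmfs of (\ref{model}) satisfying (A1) and $\E\Gamma\ge\gamma$. Let $\mathcal A_0(\gamma)\subset\mathcal A(\gamma)$ consist of those satisfying (A1) and (A2). We write $\pi_{Q,\gamma}$ for the element of $\mathcal A_0(\gamma)$ with $\bt\sim Q$. No restriction is placed on the null hypothesis.

The positive constants $c$ and $C$ may change from line to line. They may depend on $d,a,b$ and other fixed parameters, but never on $\gamma$, $n$ or the degree of a polynomial.

\subsection{The number of observations needed}

\begin{theorem}\label{main}
The following hold as $\gamma\to0$.
\begin{enumerate}
\item For every $d\ge2$,
\[
c\,\gamma^{-1/(d-1)}\log\frac1\gamma\ \le\sup_{\pi\in\mathcal A_0(\gamma)}\log N(\pi)\ \le\sup_{\pi\in\mathcal A(\gamma)}\log N(\pi)\ \le\ C\,\gamma^{-1/(d-1)}\log\frac1\gamma .
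\]
\item For $d=2$,
\[
\sup_{\pi\in\mathcal A_0(\gamma)}\log N(\pi)=(1+o(1))\,\frac{(b-a)^2}{4\gamma}\log\frac1\gamma .
\]
\end{enumerate}
\end{theorem}

\begin{rem}
In the least favorable pair for part 2, the classes of the alternative lie on the anti-diagonal of $[a,b]^2$. They are imitated by conditionally independent classes on the diagonal. In both parts the imitating mixing distribution is supported on $[a,b]^d$, so knowing this cube would not help.
\end{rem}

The proof needs three lemmas. Let $\mathcal P_K$ be the space of real polynomials $p=\sum p_\bk\bt^\bk$ of total degree at most $K$. Put $\|p\|=\sum|p_\bk|$, a submultiplicative norm that we also use in one variable. For a pmf $\pi$, define
\[
L_\pi(p):=\sum_\bk p_\bk\,\bk!\,\pi(\bk).
\]
For $\pi'=\pi_{Q'}\in\M$ we have $L_{\pi'}(p)=\int pe^{-|\bt|}dQ'$. Hence $L_{\pi'}(p)\ge0$ whenever $p\ge0$ on $[0,\infty)^d$. For $\pi=\pi_{Q,\gamma}$, summing over the values of $Z$ gives
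\begin{equation}\label{L}
L_\pi(p)=\int e^{\gamma\D}p\,d\nu,\qquad \D:=\partial_1\cdots\partial_d,\qquad d\nu:=e^{-\gamma-|\bt|}dQ,
\end{equation}
where $e^{\gamma\D}p=\sum_r\gamma^r\D^rp/r!$ is a finite sum. The first lemma says that the polynomials of degree $K$ become visible at a sample size of about $K^K$. Its proof is in the Appendix.

\begin{lemma}\label{transfer}
Fix $A>0$. Let $\pi\in\mathcal A_0(\gamma)$, and let $K\ge1$ satisfy $\gamma K^{d-1}\le A$.
\begin{enumerate}
\item If $\nu'$ is a measure on $[0,b+1]^d$ with the same total mass as $\nu$, then, with $0/0=0$,
\[
\frac1{N(\pi)}\le2\sum_{|\bk|\le K}\frac{\big(L_\pi(\bt^\bk)-\int\bt^\bk d\nu'\big)^2}{\bk!\,L_\pi(\bt^\bk)}+C^KK^{-K}.
\]
\item If $L_\pi(p)\ge0$ for all $p\in\mathcal P_K$ that are non-negative on $[a,b]^d$, then $\log N(\pi)\ge K\log K-CK$.
\item If $\epsilon>0$ and a pmf $\pi'$ satisfies $h^2(\pi,\pi')\le K^{-(1+\epsilon)K}$, then
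\[
|L_\pi(p)-L_{\pi'}(p)|\le C^KK^{-\epsilon K/2}\|p\|\quad\text{for all }p\in\mathcal P_K.
\]
\end{enumerate}
\end{lemma}

For $d=2$, the shock acts on the difference $x=\theta_1-\theta_2$ as a Gaussian deconvolution. Given $\pi=\pi_{Q,\gamma}$ and $\pi'=\pi_{Q'}$, let $\lambda$ and $\lambda'$ be the images of $\nu$ and $e^{-|\bt|}dQ'$ under $\bt\mapsto\theta_1-\theta_2$. Both are finite measures with moments of all orders. Put
\[
\sigma^2:=2\gamma,\qquad\mu:=\lambda'*\mathcal N(0,\sigma^2).
\]

\begin{lemma}\label{gauss}
Let $d=2$, $\gamma K\le A$ and $h^2(\pi,\pi')\le K^{-(1+\epsilon)K}$. Every univariate polynomial $R$ of degree at most $K$ satisfies
\[
\Big|\int R\,d\mu-\int R\,d\lambda\Big|\le C^KK^{-\epsilon K/2}\|R\|.
\]
\end{lemma}

\begin{proof}
Let $\xi\sim\mathcal N(0,1)$ and $p(\bt)=\E R(\theta_1-\theta_2+\sigma\xi)$. Gaussian averaging is the operator $e^{\gamma\,d^2/dx^2}$, while $\D$ acts on functions of $x$ as $-d^2/dx^2$. Hence $e^{\gamma\D}p=R(\theta_1-\theta_2)$ and $L_\pi(p)=\int R\,d\lambda$. Also $L_{\pi'}(p)=\int R\,d\mu$. Finally,
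\[
\|p\|\le\|R\|\,\E(2+\sigma|\xi|)^K\le2^K\|R\|\,\E e^{K\sigma|\xi|/2}\le2^{K+1}e^{\gamma K^2/4}\|R\|\le C^K\|R\|,
\]
so property 3 of Lemma \ref{transfer} gives the claim.
\end{proof}

The exact constant comes from the next lemma. It shows that the recurrence coefficients of a Gaussian convolution are at least those of the Gaussian itself.

\begin{lemma}\label{jacobi}
Let $p_0,p_1,\ldots$ be the orthonormal polynomials of $\mu$, with positive leading coefficients, and let $\omega_j=\int xp_jp_{j-1}d\mu$. Then $\omega_j\ge\sigma\sqrt j$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Let $f$ and $\varphi_\sigma$ be the densities of $\mu$ and $\mathcal N(0,\sigma^2)$. By Tweedie's formula,
\[
g(x):=x+\sigma^2\frac{f'(x)}{f(x)}=\frac{\int y\,\varphi_\sigma(x-y)\,d\lambda'(y)}{f(x)}
\]
is a posterior mean. It is non-decreasing, since $\sigma^2g'$ is the posterior variance. By Jensen's inequality it has moments of all orders under $\mu$.

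Let $\mathsf K(x,y)=\sum_{i<j}p_i(x)p_i(y)$. The Christoffel--Darboux formula \cite{Szego} states that
\[
(x-y)\mathsf K(x,y)=\omega_j\{p_j(x)p_{j-1}(y)-p_{j-1}(x)p_j(y)\}.
\]
Using symmetry and then integrating out $y$, we get
\[
0\le\iint(g(x)-g(y))(x-y)\mathsf K(x,y)^2d\mu(x)d\mu(y)=2\omega_j\int gp_jp_{j-1}d\mu .
\]
Now $\omega_j>0$ is the ratio of the leading coefficients of $p_{j-1}$ and $p_j$. Thus $\int p_j'p_{j-1}d\mu=j/\omega_j$, while $\int p_jp_{j-1}'d\mu=0$. Integration by parts yields
\[
0\le\int gp_jp_{j-1}d\mu=\omega_j-\sigma^2\int(p_jp_{j-1})'d\mu=\omega_j-\sigma^2j/\omega_j.\qedhere
\]
\end{proof}

We also use two classical facts; see \cite{Szego}. First, expansion in Legendre polynomials shows that on a fixed interval $I$, every polynomial $P$ of degree at most $m$, $m\ge1$, satisfies
\begin{equation}\label{legendre}
\|P\|\le C^m\|P\|_{L_2(I)},\qquad\sup_I|P|\le Cm\|P\|_{L_2(I)}.
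\end{equation}
Second, the $m$-point Gauss quadrature of a distribution is a distribution with the same first $2m-1$ moments. Its atoms lie in the convex hull of the original support and are the eigenvalues of the $m\times m$ Jacobi matrix. Gershgorin's theorem bounds them as follows, where $j<m$.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Distribution&Diagonal entries&Off-diagonal entries&Bound on the atoms\\\hline
$\mathcal N(0,1)$&$0$&$\sqrt j$&$2\sqrt m$\\
$\mathrm{Poi}(u)$, $u\le m$&$j+u$&$\sqrt{ju}$&$4m$\\
$\mathrm{Gamma}(v,1)$&$2j+v$&$\sqrt{j(j+v-1)}$&$4m+2v$\\\hline
\end{tabular}
\end{center}

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.} Put $w=b-a$. Both lower bounds rest on the following observation. Write $\equiv$ for equality of power series in $\bs$ up to total degree $K$. Suppose that random vectors $\bt^+,\bt^-\in[a,b]^d$ satisfy
\begin{equation}\label{ratio}
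\E e^{\bs\cdot\bt^+}\equiv e^{\gamma s_1\cdots s_d}\,\E e^{\bs\cdot\bt^-}.
\end{equation}
Comparing coefficients gives $\E p(\bt^+)=\E(e^{\gamma\D}p)(\bt^-)$ for $p\in\mathcal P_K$. Choose $Q$ so that $\nu$ is proportional to the law of $\bt^-$. By (\ref{L}), $L_\pi(p)$ is then a positive multiple of $\E p(\bt^+)$. If $\gamma K^{d-1}$ is bounded, property 2 of Lemma \ref{transfer} gives $\log N(\pi_{Q,\gamma})\ge K\log K-CK$.

\smallskip
\emph{Lower bound in part 2.} Let $m=\lfloor w^2/(8\gamma)\rfloor$ and $K=2m-1$. Let $G$ follow the $m$-point Gauss quadrature of $\mathcal N(0,1)$, and put
\[
\bt^\pm=\frac{a+b}2(1,1)+\sqrt{\gamma/2}\;G\,(1,\pm1).
\]
These vectors lie in $[a,b]^2$ because $\sqrt{2\gamma m}\le w/2$. The identity $(s_1+s_2)^2-(s_1-s_2)^2=4s_1s_2$ gives (\ref{ratio}). Since $K\sim w^2/(4\gamma)$, the bound follows.

\smallskip
\emph{Upper bound in part 2.} Fix $\epsilon>0$ and an integer $l$ with $(1-1/l)\sqrt{1+\epsilon}>1$. Let $m=\lceil(1+\epsilon)w^2/(8\gamma)\rceil$ and $K=2m+1$. Suppose that $\pi\in\mathcal A_0(\gamma)$ and $\pi'\in\M$ satisfy $h^2(\pi,\pi')\le K^{-(1+\epsilon)K}$. With the polynomials of Lemma \ref{jacobi}, define
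\[
q_\pm=\frac1{\sqrt l}\sum_{j=m-l+1}^m(\pm1)^jp_j,\qquad R=(w-x)q_+^2+(w+x)q_-^2 .
\]
As $\lambda$ is supported on $[-w,w]$, we have $\int R\,d\lambda\ge0$. On the other hand, $\int q_\pm^2d\mu=1$ and $2\sigma\sqrt m\ge w\sqrt{1+\epsilon}$. The three-term recurrence and Lemma \ref{jacobi} therefore give, for small $\gamma$,
\[
\int R\,d\mu=2w-\frac4l\sum_{j=m-l+2}^m\omega_j\le2w-4\Big(1-\frac1l\Big)\sigma\sqrt{m-l}\le-c .
\]

It remains to bound $\|R\|$. The mass of $\lambda'$ is $\pi'(\mathbf 0)\ge\pi(\mathbf 0)-o(1)\ge c$, and $\int x^2d\lambda'\le\sup_{u\ge0}u^2e^{-u}<1$. Hence $\lambda'([-C,C])\ge c$. The density of $\mu$ on $[-1,1]$ is thus at least $e^{-C/\gamma}\ge C^{-K}$. This implies $\int_{-1}^1q_\pm^2dx\le C^K$, and $\|R\|\le C^K$ by (\ref{legendre}).

Lemma \ref{gauss} now gives $c\le C^KK^{-\epsilon K/2}$, with constants that do not depend on $\pi$ or $\pi'$. This is false for small $\gamma$. Hence $\log N(\pi)\le(1+\epsilon)K\log K$ on $\mathcal A_0(\gamma)$, and $\epsilon$ was arbitrary.

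\smallskip
\emph{Lower bound in part 1.} Let $K=\lfloor c\gamma^{-1/(d-1)}\rfloor$, $v=2^{d+1}K$ and $H=3v/w$, with $c$ so small that $u:=\gamma H^d\le K$. For non-empty $S\subset\{1,\ldots,d\}$, let $W_S\in[0,4K]$ be independent variables following the $K$-point Gauss quadrature of $\mathrm{Poi}(u)$. Let $\mathcal S^+$ and $\mathcal S^-$ be the families of these sets with even and odd cardinality. Put
\[
v_j^\pm=v-\sum_{S\in\mathcal S^\pm:\,j\in S}W_S\in[v/2,v].
\]
Given $(W_S)$, let $V_1^\pm,\ldots,V_d^\pm$ be independent, with $V_j^\pm$ following the $K$-point Gauss quadrature of $\mathrm{Gamma}(v_j^\pm,1)$. Then $0\le V_j^\pm\le3v$, so that $\theta_j^\pm:=a+V_j^\pm/H\in[a,b]$.

Write $z_j=1-s_j/H$ and $z^S=\prod_{j\in S}z_j$. As $\log z^S$ has no constant term, the expansion of $\E(z^S)^{W_S}$ up to degree $K$ involves only the first $K$ moments of $W_S$. Therefore
\[
\E e^{\bs\cdot\bt^\pm}\equiv e^{a\sum_js_j}\,\E\prod_jz_j^{-v_j^\pm}\equiv e^{a\sum_js_j}\prod_jz_j^{-v}\,\exp\Big\{u\sum_{S\in\mathcal S^\pm}(z^S-1)\Big\}.
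\]
Since $u\sum_S(-1)^{|S|}(z^S-1)=u\prod_j(1-z_j)=\gamma s_1\cdots s_d$, we obtain (\ref{ratio}) and hence the bound.

\smallskip
\emph{Upper bound in part 1.} Let $\pi\in\mathcal A(\gamma)$, $\pi'\in\M$ and $h=h(\pi,\pi')$. Let $r\ge1$ be an integer, $\mathbf r=(r,\ldots,r)$ and $B=(dr)!/r!^d\ge1$. Denote the unit vectors by $\mathbf e_j$. The arithmetic-geometric mean inequality $\bt^{\mathbf r}\le d^{-1}\sum_j\theta_j^{dr}$ gives
\[
\pi'(\mathbf r)\le B\max_j\pi'(dr\,\mathbf e_j).
\]
Under $\pi$, the value $\mathbf r$ can be produced by the shock alone, whereas $dr\,\mathbf e_j$ requires $Z=0$. Since $\E\Gamma^r\ge\gamma^r$,
\[
\pi(\mathbf r)\ge e^{-1-db}\frac{\gamma^r}{r!},\qquad\pi(dr\,\mathbf e_j)\le\frac{b^{dr}}{(dr)!}.
\]
In each cell $|\sqrt\pi-\sqrt{\pi'}|\le\sqrt2h$. Combining these inequalities,
\[
2\sqrt{2B}\,h\ge\Big(e^{-1-db}\frac{\gamma^r}{r!}\Big)^{1/2}-\Big(\frac{b^{dr}}{r!^d}\Big)^{1/2}.
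\]
Take $r=\lceil C\gamma^{-1/(d-1)}\rceil$ with $C$ large. As $r!\ge(r/e)^r$, the first term is at least twice the second. It follows that $N(\pi)\le8\,(dr)!/b^{dr}$, which completes the proof.\hfill$\Box$

\section{A fixed mixing distribution: four rates of detection}\label{local}

In this section $d=2$, $a>0$, and $Q$ is a fixed distribution on $[a,b]^2$ on which the constants may depend. A convex body is a compact convex set $\B$ with non-empty interior. We call a distribution \emph{regular on} $\B$ if it is concentrated on $\B$ and has there a density bounded away from zero and infinity. We put
\[
\kappa(x):=\frac{\log x}{\log\log x},
\]
and $\asymp$ means equality up to constant factors.

\begin{theorem}\label{four}
Let $N_\gamma=N(\pi_{Q,\gamma})$. The following hold as $\gamma\to0$.
\begin{enumerate}
\item Suppose that a polynomial $q$ vanishes on the support of $Q$ and that $Q(\partial_1q\,\partial_2q<0)>0$. Then $N_\gamma\asymp\gamma^{-2}$. This covers every $Q$ with finite support.
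\item Suppose that $Q$ is the product of a finitely supported distribution and the uniform distribution on an interval. Then $N_\gamma\asymp\{\gamma\,\kappa(1/\gamma)\}^{-4}$.
\item Suppose that $Q=\eta\delta_{\mathbf z}+(1-\eta)Q_1$ with $0<\eta<1$. Here $Q_1$ is regular on a convex body $\B$ that is symmetric about a point $\mathbf o$, and $\mathbf z\notin\B$. Let $t=\min\{s\ge0:\mathbf z-\mathbf o\in s(\B-\mathbf o)\}$ and $\rho=t+\sqrt{t^2-1}$. Then
\[
\log N_\gamma=(1+o(1))\frac{\log(1/\gamma)\log\log(1/\gamma)}{\log\rho}.
\]
\item Suppose that $Q$ is regular on a convex body $\B$. Then $\log N_\gamma\asymp\gamma^{-1/4}\log(1/\gamma)$.
\end{enumerate}
In parts 1 and 2, the $\ell_\infty$-distance from $\pi_{Q,\gamma}$ to $\M$ is also at least $cN_\gamma^{-1/2}$.
\end{theorem}

\begin{rem}
The condition in part 1 says that the classes lie on an algebraic curve, with some mass where the curve is increasing. The Poisson alternatives simulated in \cite[Section 5.2]{BBW} have this geometry, since their classes lie on the diagonal. In that case three cells suffice, even for a class-dependent shock, because
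\[
\pi(1,1)-\pi(2,0)-\pi(0,2)=\E\Big[e^{-\Gamma-|\bt|}\big\{\Gamma-\tfrac12(\theta_1-\theta_2)^2\big\}\Big],
\]
and the left side is non-positive on $\M$. Those simulations thus belong to the easiest regime.
\end{rem}

For parts 3 and 4 we need Markov's inequality on a convex body \cite{Goetgheluck,Ditzian}. It states that $\|\partial_jp\|_{L_s(\B)}\le CK^2\|p\|_{L_s(\B)}$ for $p\in\mathcal P_K$ and $s\in\{1,\infty\}$, with $C$ depending only on $\B$. Consequently
\begin{equation}\label{markov}
\|\D^rp\|_{L_s(\B)}\le(CK^4)^r\|p\|_{L_s(\B)},\qquad\|p\|_{L_\infty(\B)}\le CK^4\|p\|_{L_1(\B)}.
\end{equation}
The second inequality holds because $|p|$ stays above half its maximum on a copy of $\B$ shrunk by the factor $cK^{-2}$ towards a maximizer.

\medskip
\noindent\textbf{Proof of Theorem \ref{four}.} Write $\pi=\pi_{Q,\gamma}$ and $\kappa=\kappa(1/\gamma)$. We begin with two facts used in parts 1 and 2. If $p$ is a non-zero square and $\pi'\in\M$, then $L_{\pi'}(p)\ge0$, so
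\begin{equation}\label{linf}
\sqrt2\,h(\pi,\pi')\ge\ell_\infty(\pi,\pi')\ge\frac{-L_\pi(p)}{\sum_\bk|p_\bk|\,\bk!}.
\end{equation}
Next, $0\le\D^r\bt^\bk\le(k_1k_2/a^2)^r\bt^\bk$ on $[a,b]^2$. Hence $L_\pi(\bt^\bk)\ge ca^{|\bk|}$ and, uniformly in $|\bk|\le\gamma^{-1/2}$,
\begin{equation}\label{expand}
L_\pi(\bt^\bk)=\int(\bt^\bk+\gamma\D\bt^\bk)\,d\nu+O\big(\gamma^2C^{|\bk|}\big)=\int\bt^\bk d\nu+O\big(\gamma C^{|\bk|}\big).
\end{equation}

\smallskip
\emph{Part 1.} Approximating the negative part of $\partial_1q\,\partial_2q$ uniformly on $[a,b]^2$, we find a polynomial $u$ with $\int u^2\partial_1q\,\partial_2q\,e^{-|\bt|}dQ<0$. Let $p=(qu)^2$. On the support of $Q$ we have $p=0$ and $\D p=2u^2\partial_1q\,\partial_2q$. Thus $L_\pi(p)\le-c\gamma$ for small $\gamma$, and (\ref{linf}) bounds both distances from below by $c\gamma$.

Conversely, apply property 1 of Lemma \ref{transfer} with $\nu'=\nu$ and $K=\lceil5\kappa\rceil$. We have $C^KK^{-K}=\gamma^{5+o(1)}$ and $\sum_\bk C^{|\bk|}/\bk!<\infty$. Therefore (\ref{expand}) gives $1/N_\gamma\le C\gamma^2$.

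If $Q$ has finite support, take $q=\prod_i(\theta_1-\theta_2-x_i)$, where the $x_i$ are the distinct values of $\theta_1-\theta_2$ on the support.

\smallskip
\emph{Part 2.} We can write $\nu=\nu_1\otimes\nu_2$, where $\nu_1$ has distinct atoms $x_1,\ldots,x_J$ and $d\nu_2=e^{-y}dy$ on an interval $[y_0,y_1]$. Let $\phi_m$ be the polynomial of degree at most $m$ such that
\begin{equation}\label{score}
\int\phi_mP\,d\nu_2=\int P'd\nu_2\quad\text{whenever }\deg P\le m.
\end{equation}
Put $I_m=\int\phi_m^2d\nu_2=\int\phi_m'd\nu_2$, a polynomial Fisher information in the sense of \cite{Kagan}. It is the squared norm of the functional
\[
P\mapsto\int P'd\nu_2=e^{-y_1}P(y_1)-e^{-y_0}P(y_0)+\int P\,d\nu_2 .
\]
The norms of $L_2(\nu_2)$ and $L_2([y_0,y_1])$ are equivalent, and the last term has bounded norm. The $j$-th orthonormal Legendre polynomial takes the values $(\pm1)^j\sqrt{(2j+1)/(y_1-y_0)}$ at the end points. Hence $I_m\asymp\sum_{j\le m}(2j+1)\asymp m^2$ for large $m$. By (\ref{legendre}), $\|\phi_m\|\le C^m$ and $\sup_{[y_0,y_1]}|\phi_m|\le Cm^2$.

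To bound the distances from below, take $m=\lfloor\kappa/4\rfloor$, $q(\theta_1)=\prod_i(\theta_1-x_i)$ and
\[
p(\bt)=\{q(\theta_1)-\gamma q'(\theta_1)\phi_m(\theta_2)\}^2 .
\]
Then $\sum|p_\bk|\bk!\le C+\gamma C^m(2m)!$, which is bounded because $C^m(2m)!=\gamma^{-1/2+o(1)}$. Since $\D(q^2)=0$, on the support of $Q$ we have
\[
e^{\gamma\D}p=\gamma^2q'(\theta_1)^2(\phi_m^2-2\phi_m')(\theta_2)+O(\gamma^3C^m).
\]
Thus $L_\pi(p)=-\gamma^2I_m\int q'^2d\nu_1+O(\gamma^3C^m)\le-c\gamma^2\kappa^2$, and (\ref{linf}) applies.

For the converse, take $m=K=\lceil5\kappa\rceil$. Let $\nu'$ be the image of $\nu$ under $\bt\mapsto(\theta_1+\gamma\phi_m(\theta_2),\theta_2)$. It is supported on $[0,b+1]^2$ for small $\gamma$. As $\gamma m^3\to0$, Taylor's formula in $\theta_1$ and (\ref{score}) give, for $|\bk|\le m$,
\[
\int\bt^\bk d\nu'=\int(\bt^\bk+\gamma\D\bt^\bk)\,d\nu+O\big(\gamma^2I_mC^{|\bk|}\big).
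\]
Together with (\ref{expand}) and property 1 of Lemma \ref{transfer}, this yields $1/N_\gamma\le C\gamma^4\kappa^4$.

\smallskip
\emph{Part 3.} Let $T_m$ be the Chebyshev polynomial of the first kind, so that $\rho^m/2\le T_m(t)\le\rho^m$. Its extremal property, applied on the line through $\mathbf o$ and $\mathbf z$, gives
\begin{equation}\label{cheb}
|p(\mathbf z)|\le\rho^K\|p\|_{L_\infty(\B)},\qquad p\in\mathcal P_K.
\end{equation}
Fix $\epsilon\in(0,1)$ and first take $K=\lfloor(1-\epsilon)\log(1/\gamma)/\log\rho\rfloor$. If $p\in\mathcal P_K$ is non-negative on $[a,b]^2$, then (\ref{L}), (\ref{markov}) and (\ref{cheb}) imply
\[
L_\pi(p)\ge\big\{cK^{-4}-\rho^K(e^{C\gamma K^4}-1)\big\}\|p\|_{L_\infty(\B)}.
\]
This is non-negative for small $\gamma$, because $\gamma\rho^K\le\gamma^\epsilon$. Hence $\log N_\gamma\ge K\log K-CK$.

Now take $m=\lceil(1+\epsilon)\log(1/\gamma)/(2\log\rho)\rceil$ and $K=2m+2$. A supporting line of $\B$ at $\mathbf o+(\mathbf z-\mathbf o)/t$ provides an affine function $\tau$ with $|\tau|\le1$ on $\B$ and $\tau(\mathbf z)=t$. Put
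\[
p(\bt)=(\theta_1-\theta_2-z_1+z_2)^2\,T_m(\tau(\bt))^2 .
\]
Then $\|p\|\le C^K$, and $|e^{\gamma\D}p|\le C$ on $\B$ by (\ref{markov}). At the atom, (\ref{markov}) and (\ref{cheb}) give
\[
(e^{\gamma\D}p)(\mathbf z)=-2\gamma T_m(t)^2+O(\gamma^2K^8\rho^K)\le-c\gamma^{-\epsilon}.
\]
So $L_\pi(p)\le-1$ for small $\gamma$, while $L_{\pi'}(p)\ge0$ on $\M$. By property 3 of Lemma \ref{transfer}, $\log N_\gamma\le(1+\epsilon)K\log K$ for small $\gamma$. Letting $\epsilon\to0$ in both bounds proves the claim.

\smallskip
\emph{Part 4.} If $p\in\mathcal P_K$ is non-negative on $[a,b]^2$, then (\ref{markov}) with $s=1$ gives
\[
L_\pi(p)\ge\{c-C(e^{C\gamma K^4}-1)\}\|p\|_{L_1(\B)}.
\]
This is non-negative when $K$ is a sufficiently small multiple of $\gamma^{-1/4}$. The lower bound follows from property 2 of Lemma \ref{transfer}.

For the upper bound, we use that $\lambda$ has a sharp edge, which a Gaussian convolution cannot have. Let $[x_+-W,x_+]$ be the support of $\lambda$, and let $\Lambda(\delta)=\lambda([x_+-\delta,x_+])$. Shrinking $\B$ towards a point where $\theta_1-\theta_2=x_+$ shows that
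\begin{equation}\label{doubling}
\Lambda(u\delta)\le Cu^2\Lambda(\delta),\qquad u\ge1,\ \delta>0.
\end{equation}
Let $S>2$ be a constant to be chosen, and put
\[
m=\big\lceil\sqrt{SW/(2\sigma)}\,\big\rceil,\qquad K=6m\asymp\gamma^{-1/4},\qquad\delta=\frac W{2m^2},\qquad y=S\delta\le\sigma .
\]
By (\ref{doubling}), $\Lambda(\delta)\ge cm^{-4}$. With $U_{m-1}$ the Chebyshev polynomial of the second kind, define
\[
R(x)=\Big\{\frac1mU_{m-1}\Big(1+\frac{x-x_+}W\Big)\Big\}^6,\qquad F_\lambda(s)=\int R(x+s)\,d\lambda(x),
\]
and define $F_\mu$ in the same way. The formula $U_{m-1}(\cos\vartheta)=\sin(m\vartheta)/\sin\vartheta$ and its hyperbolic version give three properties:
\begin{itemize}
\item $R(x_+-u\delta)\le\min\{1,(2/u)^3\}$ for $0<u\le2m^2$;
\item $R$ is non-decreasing on $[x_+,\infty)$, and $R(x_+)=1$;
\item $R(x_++u\delta)\to\psi(u):=(\sinh\sqrt u/\sqrt u)^6$ as $m\to\infty$, for fixed $u>0$.
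\end{itemize}
We deduce that, for small $\gamma$ and a constant $C_0$ not depending on $S$,
\begin{equation}\label{three}
F_\lambda(0)\le C_0\Lambda(\delta),\qquad F_\lambda(y)\ge\tfrac12\psi(S-1)\Lambda(\delta),\qquad F_\lambda(2y)\le C_0S^2\psi(2S)\Lambda(\delta).
\end{equation}
The first bound follows by splitting $(x_+-x)/\delta$ into dyadic ranges and using (\ref{doubling}). The second follows by keeping only $x\ge x_+-\delta$. For the third, the range $x\ge x_+-4y$ contributes at most $R(x_++2y)\Lambda(4y)$. On the remaining range $x_+-x-2y\ge(x_+-x)/2$, so the dyadic bound applies again.

Suppose that some $\pi'\in\M$ satisfies $h^2(\pi,\pi')\le K^{-2K}$. As $\|R(\cdot+s)\|\le C^K$ for $|s|\le1$, Lemma \ref{gauss} gives $|F_\mu-F_\lambda|=o(\Lambda(\delta))$ at $0$, $y$ and $2y$. Moreover, $F_\mu$ is the convolution of $\varphi_\sigma$ with a non-negative function. Hence $e^{s^2/(2\sigma^2)}F_\mu(s)$ is a Laplace transform of a positive measure and is log-convex. Therefore
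\[
F_\mu(y)^2\le e^{y^2/\sigma^2}F_\mu(0)F_\mu(2y)\le e\,F_\mu(0)F_\mu(2y).
\]
With (\ref{three}), this implies $\psi(S-1)^2\le(4e+o(1))C_0^2S^2\psi(2S)$. But $\psi(S-1)^2/(S^2\psi(2S))\to\infty$ as $S\to\infty$. For a large fixed $S$ and all small $\gamma$ we reach a contradiction. Thus $\log N_\gamma\le2K\log K$.\hfill$\Box$

\section{Testing for conditional independence}\label{testing}

\subsection{A test with guaranteed level, and the bootstrap test}

Let $\overline\pi_n$ be the empirical pmf of $n$ i.i.d.\ observations. Let $\widehat\pi_n$ be any MLE in $\M$, and put $D_n=h(\widehat\pi_n,\overline\pi_n)$. The Hellinger bootstrap test of \cite{BBW} recomputes $D_n$ on samples drawn from $\widehat\pi_n$. It rejects when $D_n$ exceeds the empirical $(1-\alpha)$-quantile of these replicates.

An explicit critical value is also available. Let $J_n$ be the largest coordinate in the sample, and put
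\[
t_n(J,\alpha)=(J+1)^d\log(n+1)+\log(2^{J+1}/\alpha).
\]
Let $\Phi_n$ be the test that rejects when
\[
2nD_n^2>t_n(J_n,\alpha/2)\qquad\text{or}\qquad n\inf_{\pi'\in\M}\ell_2^2(\overline\pi_n,\pi')>2/\alpha .
\]
It requires no knowledge of $a$, $b$ or $Q$.

\begin{proposition}\label{test}
Fix $\alpha\in(0,1)$, and let $\pi_n$ be alternatives satisfying (A1).
\begin{enumerate}
\item Every test of level $\alpha$ on $\M$ has power at most $\alpha+\sqrt{2n/N(\pi_n)}$ at $\pi_n$.
\item The test $\Phi_n$ has level $\alpha$ on $\M$ for every $n$.
\item If $N(\pi_n)(\log n)^{d+1}/n\to0$, then the power of $\Phi_n$ tends to one. So does the power of the Hellinger bootstrap test, for any number of replicates.
\item If $\sqrt n\inf_{\pi'\in\M}\ell_\infty(\pi_n,\pi')\to\infty$, then the power of $\Phi_n$ tends to one.
\end{enumerate}
\end{proposition}

\begin{proof}
The total variation distance between the $n$-fold products of $\pi_n$ and $\pi'$ is at most $\sqrt{2n}\,h(\pi_n,\pi')$. This gives property 1.

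Next we use the method of types \cite{CT}. At most $(n+1)^{(J+1)^d}$ empirical pmfs have $J_n=J$. Under any $\pi$, an empirical pmf $f$ occurs with probability at most $\exp\{-n\,\mathrm{KL}(f\|\pi)\}$, where KL is the Kullback--Leibler divergence. Summing over $f$ and $J$,
\begin{equation}\label{types}
P_\pi\big(n\,\mathrm{KL}(\overline\pi_n\|\pi)>t_n(J_n,\alpha')\big)\le\alpha',\qquad0<\alpha'<1.
\end{equation}
For $\pi\in\M$, the definition of the MLE gives
\begin{equation}\label{mle}
2D_n^2\le\mathrm{KL}(\overline\pi_n\|\widehat\pi_n)\le\mathrm{KL}(\overline\pi_n\|\pi).
\end{equation}
Also $n\E_\pi\ell_2^2(\overline\pi_n,\pi)\le1$ for every $\pi$. Properties 2 and 4 follow by Markov's inequality.

Under $\pi_n$, we have $J_n\le\log n$ with probability tending to one. By (\ref{types}) with $\alpha'=1/n$, again with probability tending to one,
\[
D_n\ge N(\pi_n)^{-1/2}-h(\overline\pi_n,\pi_n)\ge N(\pi_n)^{-1/2}-C\sqrt{(\log n)^{d+1}/n}.
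\]
It remains to show that the critical values for $nD_n^2$ are $O_{\mathbb P}((\log n)^{d+1})$. This is clear for $\Phi_n$.

For the bootstrap, note that $\theta\mapsto e^{-\theta}\theta^k$ is strictly decreasing for $\theta\ge k$. The fitted mixing distribution is therefore supported on $[0,J_n]^d$. On the event $J_n\le\log n$, a Chernoff bound shows that a bootstrap sample has a coordinate above $8\log n$ with probability at most $dn^{-5}$. Apply (\ref{types}) and (\ref{mle}) with $\pi=\widehat\pi_n$. A replicate of $2nD_n^2$ then exceeds $t_n(8\log n,1/n)$ with conditional probability $O(1/n)$. The quantile exceeds this value only if at least a fraction $\alpha$ of the replicates do. By Markov's inequality this has probability $O(1/n)$.
\end{proof}

\subsection{Detection boundaries}

Let $\gamma_n\to0$ be positive. For a given set of alternatives, we call $\gamma_n$ \emph{undetectable} if the smallest power over this set is at most $\alpha+o(1)$ for every sequence of level $\alpha$ tests. We call it \emph{detected} by a test if the smallest power of that test tends to one.

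\begin{corollary}\label{cor}
Let $\kappa_n=\log n/\log\log n$ and $\epsilon\in(0,1)$. Then the following conditions are sufficient.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
Alternatives&Undetectable&Detected by $\Phi_n$\\\hline
$\mathcal A(\gamma_n)$, $d\ge2$&$\gamma_n\le c\kappa_n^{1-d}$&$\gamma_n\ge C\kappa_n^{1-d}$\\
$\mathcal A_0(\gamma_n)$, $d=2$&$\gamma_n\le(1-\epsilon)\frac{(b-a)^2}{4\kappa_n}$&$\gamma_n\ge(1+\epsilon)\frac{(b-a)^2}{4\kappa_n}$\\
$\pi_{Q,\gamma_n}$, Theorem \ref{four}, part 4&$\gamma_n\le c\kappa_n^{-4}$&$\gamma_n\ge C\kappa_n^{-4}$\\
$\pi_{Q,\gamma_n}$, Theorem \ref{four}, part 3&$\gamma_n\le\rho^{-(1+\epsilon)\kappa_n}$&$\gamma_n\ge\rho^{-(1-\epsilon)\kappa_n}$\\
$\pi_{Q,\gamma_n}$, Theorem \ref{four}, part 2&$n^{1/4}\kappa_n\gamma_n\to0$&$n^{1/4}\kappa_n\gamma_n\to\infty$\\
$\pi_{Q,\gamma_n}$, Theorem \ref{four}, part 1&$n^{1/2}\gamma_n\to0$&$n^{1/2}\gamma_n\to\infty$\\\hline
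\end{tabular}
\end{center}
In the first four rows, the Hellinger bootstrap test detects under the same conditions as $\Phi_n$. In the last two it loses at most a power of $\log n$.
\end{corollary}

\begin{proof}
The asymptotic expressions in Theorems \ref{main} and \ref{four} are decreasing in $\gamma$ near zero, and $\kappa_n\log\kappa_n\sim\log n$. In the first four rows, the two conditions therefore make the largest value of $N$ at least $n^{1+c}$ and at most $n^{1-c}$, respectively. Properties 1 and 3 of Proposition \ref{test} apply. In the last two rows, the conditions give $n/N_{\gamma_n}\to0$ and $n/N_{\gamma_n}\to\infty$. There we use properties 1 and 4 together with the last assertion of Theorem \ref{four}, and property 3 for the bootstrap.
\end{proof}

\subsection{Application to five mixing distributions}

The estimators of \cite[Section 4.2]{BBW} are compared on five bivariate mixing distributions, labeled (a) to (e). We take them in their original form, before the discretization used there for computing, and add a constant shock.

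Configurations (a) and (b) have two and four support points, so the boundary is $n^{-1/2}$. Configuration (e) consists of two vertical segments, and the boundary is $n^{-1/4}/\kappa_n$. Configuration (c) is uniform on $[0.6,0.9]^2$, and the boundary is $\kappa_n^{-4}$. Configuration (d) adds to this square an atom at $(1,1)$. Here $t=5/3$ and $\rho=3$, so the boundary is
\[
3^{-(1+o(1))\log n/\log\log n}.
\]
The atom alone would reveal a shock at the parametric rate. In the presence of the square, no polynomial rate is possible.

\section{Conclusions}

A common shock always takes a Poisson mixture out of the conditionally independent model, but the departure may be extremely hard to see. In two dimensions, a within-class covariance $\gamma$ can require $(1/\gamma)^{(1+o(1))(b-a)^2/(4\gamma)}$ observations, against order $\gamma^{-2}$ for a fixed finite mixture. Mixing distributions whose mixtures are all estimated at a nearly parametric rate thus behave very differently when the model is tested. When the classes fill a region, failure to reject conditional independence says little about the dependence within them.

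Our results are asymptotic, and $\kappa_n$ grows too slowly for the boundaries to serve as numerical approximations at moderate $n$. We have not determined the exact constant for $d\ge3$ or for class-dependent shocks. For the bootstrap test we have proved power, and its asymptotic level remains open. It would also be of interest to treat the Geometric mixtures with Gumbel dependence considered in \cite{BBW}, for which (\ref{L}) is not available.

\appendix
\section*{Appendix}

\noindent\textbf{Proof of Proposition \ref{ident}.} If $\Gamma=0$ almost surely, then $\pi\in\M$. For the converse we use the formal representation of $Y_1+Y_2+2Z$ as a Poisson variable with a Gaussian mean, due to \cite{KK}. Let $\xi\sim\mathcal N(0,1)$ be independent of the class, and put $V=\theta_1+\theta_2+2\Gamma+\sqrt{2\Gamma}\,\xi$. For $-1<u<0$,
\[
\E(1+u)^{X_1+X_2}=\E\exp\{u(\theta_1+\theta_2+2\Gamma)+u^2\Gamma\}=\E e^{uV}.
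\]
If $\pi=\pi_{Q'}$, the left side also equals $\E e^{uV'}$, where $V'=\theta_1'+\theta_2'\ge0$ and $\bt'\sim Q'$. Two-sided Laplace transforms that are finite and equal on an interval determine the same distribution. Hence $P(V<0)=0$, which forces $\Gamma=0$ almost surely.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{transfer}.} The generating function of $\pi$ satisfies
\begin{equation}\label{gf}
\sum_\bk K^{|\bk|}\pi(\bk)=e^{\gamma K^d}\int e^{K|\bt|}d\nu\le C^K .
\end{equation}

For property 1, put $\widetilde\pi(\bk)=\int\bt^\bk d\nu'/\bk!$. This is a positive multiple of some $\pi'\in\M$, and $\sum_\bk K^{|\bk|}\widetilde\pi(\bk)\le e^{d(b+1)K}$. Both $\pi$ and $\widetilde\pi$ thus give mass at most $C^KK^{-K}$ to $\{|\bk|>K\}$. Normalizing a non-zero vector at most doubles its distance to a unit vector. Applied to the square roots in $\ell_2$, this gives
\[
h^2(\pi,\pi')\le2\sum_\bk\big(\sqrt{\pi(\bk)}-\sqrt{\widetilde\pi(\bk)}\big)^2\le2\sum_{|\bk|\le K}\frac{(\pi(\bk)-\widetilde\pi(\bk))^2}{\pi(\bk)}+C^KK^{-K},
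\]
which is the claim.

For property 2, consider the functionals $p\mapsto\int p\,d\nu'$ on $\mathcal P_K$, with $\nu'$ a finite measure on $[a,b]^d$. They form the cone over a compact convex set that does not contain zero, so this cone is closed. Its dual consists of the polynomials that are non-negative on $[a,b]^d$. By the separation theorem, $L_\pi$ belongs to the cone. For the corresponding $\nu'$, the sum in property 1 vanishes.

For property 3, let $|\bk|\le K$ and $h=h(\pi,\pi')$. Since $\bk!\le K^{|\bk|}$, (\ref{gf}) gives $\bk!\,\pi(\bk)\le C^K$. Also $|\pi(\bk)-\pi'(\bk)|\le2\sqrt{2\pi(\bk)}\,h+2h^2$. Therefore
\[
\bk!\,|\pi(\bk)-\pi'(\bk)|\le C^KK^{K/2}h+2K^Kh^2\le C^KK^{-\epsilon K/2}.
\]
Multiplying by $|p_\bk|$ and summing completes the proof.\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{Ali} E. Ali. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047, 2026.
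\bibitem{AMR} E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.
\bibitem{BBW} F. Balabdaoui, H. Besdziek and Y. Wang. Parametric convergence rate of a non-parametric estimator in multivariate mixtures of power series distributions under conditional independence. arXiv:2509.05452, 2025.
\bibitem{BM} C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} 11, 2005.
\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, 2nd ed., Chapter 11. Wiley, 2006.
\bibitem{Ditzian} Z. Ditzian. Multivariate Bernstein and Markov inequalities. \emph{J. Approx. Theory} 70, 1992.
\bibitem{Goetgheluck} P. Goetgheluck. Markov's inequality on locally Lipschitzian compact subsets of $\mathbb R^N$ in $L^p$-spaces. \emph{J. Approx. Theory} 49, 1987.
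\bibitem{HZ} P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.} 31, 2003.
\bibitem{ILF} L. Innocenti, L. Lachman and R. Filip. Nonclassicality detection from few Fock-state probabilities. arXiv:2007.10067, 2020.
\bibitem{Kagan} A. M. Kagan. Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments. \emph{Probl. Inf. Transm.} 12, 1976.
\bibitem{KM} D. Karlis and L. Meligkotsidou. Finite mixtures of multivariate Poisson distributions with application. \emph{J. Statist. Plann. Inference} 137, 2007.
\bibitem{KK} A. W. Kemp and C. D. Kemp. An alternative derivation of the Hermite distribution. \emph{Biometrika} 53, 1966.
\bibitem{Klyshko} D. N. Klyshko. Observable signs of nonclassical light. \emph{Phys. Lett. A} 213, 1996.
\bibitem{Lindsay} B. G. Lindsay. \emph{Mixture Models: Theory, Geometry and Applications}. Institute of Mathematical Statistics, 1995.
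\bibitem{PMH} J. Pe\v{r}ina Jr., V. Mich\'alek and O. Haderka. Non-classicality and entanglement criteria for bipartite optical fields characterized by quadratic detectors II: Criteria based on probabilities. arXiv:2010.06927, 2020.
\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.
\bibitem{ZV} Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.
\end{thebibliography}

\end{document}
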